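# The Partial Constraint Satisfaction Problem on a Cycle: How Much of the Gap Lifting Can Close

Claude

*Autonomous unpublished manuscript*

## Abstract

Facets of the partial constraint satisfaction polytope can be lifted to larger domains by copying values. We ask what fraction of the gap between LP-value and IP-value the lifted inequalities are guaranteed to close. Let the constraint graph be a cycle with domains of at most $d$ values. Add all valid inequalities lifted from problems in which some domain has at most $k$ values, where $2\le k\le d$. They always close a fraction of at least $(k-1)/d$. On every cycle of length at least four there are instances on which they close only a fraction $O((k+\ln d)/d)$, so for $k\ge\ln d$ the worst case is $\Theta(k/d)$. On the triangle there are instances on which the fraction is at most $(k/d)\exp(O(\sqrt{\ln d}))$.

## 1 The strength of lifted inequalities

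An instance of the partial constraint satisfaction problem (PCSP) consists of a graph, a finite domain for each vertex, and real penalties on values and on pairs of values at adjacent vertices. A solution chooses one value per vertex, and a solution of least total penalty is sought.

Koster, van Hoesel and Kolen [8] proved that a non-trivial facet of the convex hull of the solutions remains a facet when a domain value is copied. Their cycle and clique-cycle inequalities arise in this way from domains with two values. In their experiments the 3-cycle inequalities closed the whole gap between LP-value and IP-value on eleven instances, and 92.6% of it on a twelfth. These instances had two values per domain, whereas the purpose of lifting is to handle large domains. This raises the following question.

*What fraction of the gap are inequalities lifted from $k$ values guaranteed to close when the domains have $d$ values?*

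We study the question on a cycle of length $\ell$, the simplest graph on which there is a gap. We admit every valid inequality that distinguishes at most $k$ classes of values at some vertex. It may distinguish all values at the other vertices. Let $\Gamma_\ell(d,k)$ be the worst-case fraction of the gap closed by all these inequalities together. We prove that, for an absolute constant $C$ and all $2\le k\le d$,

$$
\frac{k-1}{d}\ \le\ \Gamma_\ell(d,k)\ \le\
\begin{cases}
C\,(k+\ln d)/d & \text{if }\ell\ge4,\\[2pt]
(k/d)\exp(C\sqrt{\ln d}) & \text{if }\ell=3.
\end{cases}
$$

Thus no finite list of facets, lifted in all possible ways, closes a fixed percentage of the gap for all $d$. For $\ell\ge 4$ such a guarantee requires inequalities that distinguish $\Omega(d)$ values at every vertex.

The closest earlier results concern whether lifted inequalities describe the polytope exactly. The cycle inequalities do so on a cycle with binary domains (Padberg [10]). They also do so on a triangle with one binary domain (Vlach [16], see [5, Proposition 11]). Eriksson, Fienberg, Rinaldo and Sullivant [5] study lifting on the triangle under the name collapsing, and exhibit a facet for $d=4$ that is not lifted.

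The polytope of the 4-cycle is a Bell polytope. Pironio [11, 12] studied lifting in that setting, and the inequalities of [2] give facets for every $d$ (Masanes [9]). Zambrini Cruzeiro and Gisin [17] settle an exactness question for lifting by adding vertices. In graphical models, cycle inequalities lifted from binary domains are used as cutting planes by Sontag and Jaakkola [15] and by Sontag, Choe and Li [14].

We know of no earlier estimate of $\Gamma_\ell(d,k)$ for large $d$. Judging a class of inequalities by its worst-case effect on the LP-value follows Goemans [7].

Section 2 defines the relaxations and proves the lower bounds. Section 3 contains three lemmas on small random instances. In Section 4 these instances are assembled to prove the upper bounds, which are our main result. Section 5 contains remarks and open questions.

## 2 Formulation, Lifted Relaxations and Lower Bounds

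The vertices of the cycle are $1,\dots,\ell$, with indices modulo $\ell$. Their domains $D_i$ have at most $d$ values and are regarded as disjoint. The LP relaxation of [8] has nonnegative variables $y(a)$ and $x(a,b)$, for $a\in D_i$ and $b\in D_{i+1}$, and constraints

$$
\sum_{a\in D_i}y(a)=1,\qquad \sum_{b\in D_{i+1}}x(a,b)=y(a),\qquad \sum_{a\in D_i}x(a,b)=y(b). \tag{1}
$$

A feasible vector is called a *point* and is denoted by $x$. For sets of values, $y(A)$ and $x(A,B)$ denote the corresponding sums. The polytope $X$ is the convex hull of the integral points, which we identify with the solutions.

A *cost function* is a function on solutions of the form $F(a_1,\dots,a_\ell)=\sum_i f_i(a_i,a_{i+1})$. Put

$$
\langle F,x\rangle=\sum_i\sum_{a\in D_i,\ b\in D_{i+1}}f_i(a,b)\,x(a,b).
$$

The equations (1) define the affine hull of $X$ [8, Theorem 2.1 and its proof]. Hence $\langle F,x\rangle$ depends only on $F$, and not on the choice of the terms $f_i$. Every linear inequality can be written, using (1), as $\langle F,x\rangle\ge0$. It is valid for $X$ exactly when $F\ge0$.

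We call $F$ *$k$-lifted at vertex $i$* if $D_i$ has a partition into at most $k$ classes such that $F$ depends on $a_i$ only through its class $\pi(a_i)$. By choosing representatives, the terms of $F$ can be taken to have the same property. These are the inequalities obtained by copying values from a problem with $|D_i|\le k$. We call $F$ *$k$-lifted* if it is $k$-lifted at some vertex.

Let $X^k$ be the set of points that satisfy all valid $k$-lifted inequalities. Equivalently, $x\in X^k$ if merging the values of any one domain into at most $k$ classes maps $x$ into the polytope of the smaller problem.

Let $z_{LP}$, $z^k$ and $z_{IP}$ be the minimum penalty over all points, over $X^k$ and over $X$, respectively. For $2\le k\le d$ define

$$
\Gamma_\ell(d,k)=\inf\frac{z^k-z_{LP}}{z_{IP}-z_{LP}},
$$

where the infimum is over all instances with $z_{IP}>z_{LP}$. Clearly $\Gamma_\ell(d,k)\le1$.

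Replacing the penalties by the reduced costs of an optimal dual solution lowers the penalty of every point by $z_{LP}$. We may therefore assume that an instance is *normalized*: its penalties are nonnegative and $z_{LP}=0$.

**Theorem 2.1** *For $\ell\ge3$ and $2\le k\le d$ we have $\Gamma_\ell(d,k)\ge (k-1)/d$.*

**Proof.** Take a normalized instance and an optimal $x\in X^k$. If $|D_1|\le k$, then $X^k=X$. Otherwise let $A$ consist of $k-1$ values of $D_1$ with largest $y$, so that $y(A)\ge(k-1)/d$.

Merge the remaining values of $D_1$. The merged point is a convex combination of solutions. Those that choose a value in $A$ are solutions of the original problem. They have total weight $y(A)$, and their weighted sum is componentwise at most $(y,x)$. Hence $y(A)\,z_{IP}\le z^k$. ∎

The cycle inequality of [8] for partitions $D_i=A_i\cup B_i$ can be rewritten, using (1), as

$$
y(A_1)\le\sum_{i=1}^{\ell-1}x(A_i,B_{i+1})+x(A_\ell,A_1). \tag{2}
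$$

It is 2-lifted. If one of the parts is empty, then every point satisfies it.

**Theorem 2.2** *On a cycle, the inequalities (2) alone close a fraction of at least $1/d$ of the gap.*

**Proof.** Let the instance be normalized, let $x$ satisfy (2), and choose $a\in D_1$ with $y(a)\ge1/d$. Consider the directed network with layers $\{a\},D_2,\dots,D_\ell,\{a\}$ and capacities $x$. Its cut capacities are the right hand sides of (2) with $A_1=\{a\}$. So it carries a flow of value $y(a)$. Each path in a decomposition of this flow is a solution, and therefore the penalty of $x$ is at least $y(a)\,z_{IP}$. ∎

## 3 Random cells

Our instances are built from small pieces called *cells*. A cell has domain $\mathbb Z_N$ at each vertex and a set of *allowed* pairs on each edge. We write $\alpha,\beta,\gamma,\delta$ for the values at vertices $1,2,3,4$.

For $\ell=4$ let $N=4$. The cell with *shift* $\sigma\in\mathbb Z_4$ allows the pairs with

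$$
\beta-\alpha=\sigma,\qquad \gamma-\beta\in\{0,1\},\qquad \gamma-\delta=\sigma+2,\qquad \delta-\alpha\in\{0,1\}. \tag{3}
$$

For $\ell=3$ let $N=5$. The cell with shifts $\sigma_1,\sigma_2,\sigma_3\in\mathbb Z_5$, where $\sigma_1+\sigma_2+\sigma_3=1$, allows the pairs with

$$
\beta-\alpha\in\sigma_1+\{0,1\},\qquad \gamma-\beta\in\sigma_2+\{0,1\},\qquad \alpha-\gamma\in\sigma_3+\{0,1\}. \tag{4}
$$

Adding the differences around the cycle shows that no solution of a cell uses only allowed pairs. However, the uniform distributions on the allowed pairs of the edges form a point, which we call $h$. In a *random cell* the shifts are chosen uniformly among the possible ones. Each single shift is then uniform on $\mathbb Z_N$.

For a real matrix $\varphi$, let $\Delta(\varphi)$ be the largest absolute value of a *mixed difference*

$$
\varphi(\alpha,\beta)-\varphi(\alpha',\beta)-\varphi(\alpha,\beta')+\varphi(\alpha',\beta').
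$$

A matrix is *additive* if it is a function of the row plus a function of the column. Fixing $\alpha',\beta'$ shows that $\varphi$ is entrywise within $\Delta(\varphi)$ of an additive matrix.

Let $\varphi$ be indexed by $\mathbb Z_N\times\mathbb Z_N$. Write $\partial\varphi(\alpha,\beta)$ for the mixed difference with $\alpha'=\alpha+1$ and $\beta'=\beta+1$. Write $\mu_j$ for the mean of $\varphi$ on the diagonal $\beta-\alpha=j$. Put $H_\sigma=\mu_\sigma$ if $N=4$, and $H_\sigma=(\mu_\sigma+\mu_{\sigma+1})/2$ if $N=5$. Define

$$
Z_0(\varphi,\sigma)=H_\sigma-\frac{\mu_{\sigma-3}+2\mu_{\sigma-2}+\mu_{\sigma-1}}4+\frac1{4N}\sum_{\alpha}|\partial\varphi(\alpha,\alpha+\sigma-2)|.
$$

This function is unchanged when an additive matrix is added to $\varphi$. It satisfies

$$
|Z_0(\varphi,\sigma)-Z_0(\varphi',\sigma)|\le3\|\varphi-\varphi'\|_\infty,\qquad\text{and hence}\qquad |Z_0(\varphi,\sigma)|\le3\Delta(\varphi). \tag{5}
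$$

The first lemma bounds the slack of a valid inequality at $h$ in terms of a single edge.

**Lemma 3.1** *Let $F\ge0$ be a cost function on a cell, and let $\varphi$ be its term on the edge $\{1,2\}$. Then $\langle F,h\rangle\ge Z_0(\varphi,\sigma)$, where $\sigma=\sigma_1$ if $\ell=3$. For $\ell=3$ the same holds on every edge $\{i,i+1\}$, with $\sigma=\sigma_i$.*

**Proof.** We draw a random solution. If $\ell=4$, choose $\delta$ uniformly and put $\gamma=\delta+\sigma+2$. If $\ell=3$, choose $\gamma$ uniformly. In both cases the edges other than $\{1,2\}$ now allow two values of $\alpha$ and two values of $\beta$. Choose these uniformly and independently.

On all edges other than $\{1,2\}$ this distribution agrees with $h$. Given the first choice, $(\alpha,\beta)$ is uniform on a square $\{\alpha_0,\alpha_0+1\}\times\{\beta_0,\beta_0+1\}$. Here $\alpha_0$ is uniform, and $\beta_0-\alpha_0=\sigma-2$ by (3) or (4). Therefore

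$$
\langle F,h\rangle=\mathbb E F+H_\sigma-(\mu_{\sigma-3}+2\mu_{\sigma-2}+\mu_{\sigma-1})/4 .
$$

The four values of $F$ on such a square are nonnegative, and their alternating sum is $\partial\varphi(\alpha_0,\beta_0)$. So their sum is at least $|\partial\varphi(\alpha_0,\beta_0)|$, which gives the required bound on $\mathbb EF$. The last statement follows from the cyclic symmetry of (4). ∎

To leave room for rounding errors we put $Z(\varphi,\sigma)=Z_0(\varphi,\sigma)-\Delta(\varphi)/200$. Let $\theta=10^{-7}$.

**Lemma 3.2** *If $\sigma$ is uniform on $\mathbb Z_N$, then for every $\varphi$ and every $M>0$,*

$$
\mathbb E\exp\Big(-\frac\theta M\max\{Z(\varphi,\sigma),-M\}\Big)\le1 .
$$

**Proof.** By positive homogeneity we may take $M=1$. Write $\Delta=\Delta(\varphi)$. The linear part of $Z_0$ has mean zero. Every mixed difference is, up to sign, a sum of distinct entries of $\partial\varphi$. Hence

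$$
\mathbb EZ_0=\frac1{4N^2}\sum_{\alpha,\beta}|\partial\varphi(\alpha,\beta)|\ge\frac{\Delta}{100}.
$$

So $\mathbb EZ\ge\Delta/200$, and $|Z|\le4\Delta$ by (5). We use $\exp(-s)\le1-s+s^2$ for $|s|\le1$.

If $\Delta\le2000$, then $\mathbb E\exp(-\theta Z)\le1-\theta\Delta/200+16\theta^2\Delta^2\le1$.

If $\Delta>2000$, then $Z>10$ for some $\sigma$. So $W=\min\{\max\{Z,-1\},10\}$ has mean at least $10/5-1=1$, and $\mathbb E\exp(-\theta W)\le1-\theta+100\theta^2\le1$.

Both $Z$ and $W$ are at most $\max\{Z,-1\}$, and the lemma follows. ∎

Now consider finitely many independent random cells. A *test* consists of a number $M>0$, a set $T$ of cells, and for each $t\in T$ a matrix $\varphi_t$ and an edge. For $\ell=4$ the edge is always $\{1,2\}$. The *value* of the test is

$$
\sum_{t\in T}\max\{Z(\varphi_t,\sigma_t),-M\},
$$

where $\sigma_t$ is the shift of $t$ on the chosen edge. The next lemma says that tests with short descriptions cannot have very negative values.

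**Lemma 3.3** *Let $m$ objects be given. Each is either inactive, or active in one of countably many states $s$. The states have lengths satisfying $\sum_s\exp(-\operatorname{len}(s))\le1/(20m)$ for each object. Suppose that every configuration with at least one active object specifies a test, by a rule that does not involve the shifts. Then, with probability at least $9/10$, the test of every such configuration has value at least $-M\Lambda/\theta$, where $\Lambda$ is the total length of the states of its active objects.*

**Proof.** By Lemma 3.2, independence and Markov's inequality, a given configuration fails with probability at most $\exp(-\Lambda)$. The sum of these bounds is at most $(1+1/(20m))^m-1<1/10$. ∎

## 4 Upper bounds for the PCSP

We place nearly $d^2$ independent random cells, up to the losses stated below, in domains of size $d$. A point that is spread evenly over the cells pays no penalty. A $k$-lifted inequality can be adapted to only about $kd$ of the shifts, and it has slack on a typical cell. We show that a small perturbation of the point therefore satisfies all such inequalities.

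Throughout, $h_t$ is the point $h$ of cell $t$, extended by zeros, and $F_t=\langle F,h_t\rangle$. Constants in $O(\cdot)$ are absolute. Since $\Gamma_\ell\le1$, we may assume $d\ge10$.

### 4.1 The 4-cycle

Let $n=\lfloor d/4\rfloor$ and let each domain be a copy of $\{1,\dots,n\}\times\mathbb Z_4$. The first coordinate is called the *row* in $D_1$ and $D_4$, and the *column* in $D_2$ and $D_3$. On the values in row $u$ and column $v$ we place the cell (3) with shift $\sigma_{uv}$.

For a cost function $F\ge0$, let $w_{uv}$ be its mean over the $4^4$ solutions of cell $(u,v)$. Put

$$
R_u=\frac{32}n\sum_vw_{uv},\qquad S_v=\frac{32}n\sum_uw_{uv}.
$$

**Lemma 4.1** *Let $F\ge0$ be $k$-lifted at vertex 1, with class map $\pi:D_1\to\{1,\dots,k\}$. For each column $v$ there is a $k\times4$ matrix $\Phi_v$ with entries in $[0,S_v]$ such that, for all $u$,*

$$
F_{uv}\ge\max\{Z_0(\varphi_{uv},\sigma_{uv}),\,-R_u\},\qquad\text{where }\ \varphi_{uv}(\alpha,\beta)=\Phi_v(\pi(u,\alpha),\beta).
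$$

**Proof.** Write

$$
F(a,b,c,e)=f(\pi(a),b)+g(b,c)+f'(c,e)+g'(e,a),
$$

and restrict $b$ and $c$ to column $v$. A mixed difference of $g$ is also a mixed difference of $F$ with $a,e$ fixed. So $\Delta(g)\le\sum_{b,c}F(a,b,c,e)$. Averaging over all pairs $a,e$ in a common row gives $\Delta(g)\le S_v/2$. Hence $g$ is the sum of an additive matrix and a matrix $g_0$ with $0\le g_0\le S_v$.

Move the additive part into $f$ and $f'$. Then subtract from each $f(\lambda,\cdot)$ and each $f'(\cdot,e)$ its minimum over column $v$, and compensate in $g'$. For $b,c$ in column $v$ we obtain

$$
F=f_0(\pi(a),b)+g_0(b,c)+f_0'(c,e)+\kappa(e,a),\qquad f_0,f_0'\ge0 .
$$

For any $a,e$ there are $b,c$ with $f_0(\pi(a),b)=f_0'(c,e)=0$. Since $F\ge0$, this gives $\kappa\ge-S_v$, and so $F_{uv}\ge-S_v$. This bound uses neither the number of classes nor the allowed pairs. Exchanging rows and columns therefore gives $F_{uv}\ge-R_u$.

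Let $\Phi_v=\min\{f_0,S_v\}$. Replacing $f_0$ by $\Phi_v$ does not increase $F_{uv}$. The new function is still nonnegative on the cell, because $S_v+\kappa\ge0$. Lemma 3.1 completes the proof. ∎

The next proof is a chaining argument. Each cell is examined at the precision that suits it.

**Lemma 4.2** *There are shifts $\sigma_{uv}$ and a number $K=O(k+\ln n)$ such that every $k$-lifted $F\ge0$ satisfies*

$$
\sum_{u,v}F_{uv}\ge-\frac Kn\sum_{u,v}w_{uv}. \tag{6}
$$

**Proof.** Choose the shifts independently and uniformly. The construction has two symmetries:

- Exchanging vertex 1 with 2 and vertex 4 with 3 transposes the array of cells and replaces each shift $\sigma$ by $-\sigma$.
- Exchanging vertex 1 with 4 and vertex 2 with 3, while negating all elements of $\mathbb Z_4$, replaces $\sigma$ by $2-\sigma$.

Both preserve the distribution, and together they move any vertex to vertex 1. So it suffices to show that, with probability at least $9/10$, (6) holds for all $F\ge 0$ that are $k$-lifted at vertex 1.

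Let $\eta=2^{-10}$. For an integer $j$, let $\lfloor\varphi\rfloor_j$ be the matrix $\varphi$ with its entries rounded down to multiples of $\eta2^j$. Then

$$
|\Delta(\lfloor\varphi\rfloor_j)-\Delta(\varphi)|\le2\eta2^j. \tag{7}
$$

*The tests.* We apply Lemma 3.3 with the $2n$ rows and columns as objects. A state of row $u$ is an integer $\nu_u\ge0$ together with a map $\pi_u:\mathbb Z_4\to\{1,\dots,k\}$. A state of column $v$ is an integer $\nu_v\ge0$ together with a $k\times4$ matrix $\Psi_v$ with entries in $\eta\mathbb Z\cap[0,2^{\nu_v}]$.

Each object has at most $\exp(40k(\nu+1))$ states with a given $\nu$. So these states may be given length

$$
\ln(40n)+50k(\nu+1).
$$

For an active row $u$ and an active column $v$, put $\psi_{uv}(\alpha,\beta)=\Psi_v(\pi_u(\alpha),\beta)$. The test of the configuration has $M=9$. It contains cell $(u,v)$, with matrix $\psi_{uv}$, if

$$
\Delta(\psi_{uv})\ge1\qquad\text{and}\qquad\Delta(\lfloor\psi_{uv}\rfloor_i)<2^i\quad\text{for }1\le i\le\nu_u .
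$$

Assume that the conclusion of Lemma 3.3 holds.

*The levels.* Let $F$ be as in Lemma 4.1. Put $r_u=\lceil\log_2R_u\rceil$ when $R_u>0$, and $s_v=\lceil\log_2(2S_v)\rceil$ when $S_v>0$. Cells with $R_u=0$ or $\Delta(\varphi_{uv})=0$ have $F_{uv}\ge0$, and we discard them.

The *level* of any other cell is the largest integer $j\le r_u$ with $\Delta(\lfloor\varphi_{uv}\rfloor_j)\ge2^j$. It exists by (7). It is at most $s_v$, since the entries of $\lfloor\varphi_{uv}\rfloor_j$ lie in $[0,S_v]$. We claim that a cell of level $j$ satisfies

$$
F_{uv}\ge\max\{Z(\lfloor\varphi_{uv}\rfloor_j,\sigma_{uv}),\,-9\cdot2^j\}. \tag{8}
$$

Rounding changes each entry by at most $\eta2^j\le\Delta(\lfloor\varphi_{uv}\rfloor_j)/600$. So the first bound follows from Lemma 4.1 and (5). For the second bound, if $j=r_u$, then $F_{uv}\ge-R_u\ge-2^j$. If $j<r_u$, then the maximality of $j$ and (7) give $\Delta(\varphi_{uv})\le3\cdot2^j$. Lemma 4.1 and (5) then give $F_{uv}\ge-9\cdot2^j$.

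*Summation.* Fix a level $j$ that occurs. Activate each row with $r_u\ge j$ in the state $(r_u-j,\ \pi(u,\cdot))$. Activate each column with $s_v\ge j$ in the state $(s_v-j,\ 2^{-j}\lfloor\Phi_v\rfloor_j)$.

The rounding grids are nested, so $\lfloor\psi_{uv}\rfloor_i=2^{-j}\lfloor\varphi_{uv}\rfloor_{i+j}$ for all $i\ge0$. The test of this configuration therefore contains exactly the cells of level $j$. If $\Lambda_j$ is its total length, then (8) and Lemma 3.3 give

$$
\sum_{(u,v)\text{ of level }j}F_{uv}\ge-\frac9\theta\,2^j\Lambda_j .
$$

The contribution of row $u$ to $\sum_j2^j\Lambda_j$ is at most

$$
\sum_{\nu\ge0}2^{r_u-\nu}\big(\ln(40n)+50k(\nu+1)\big)=2^{r_u}\big(2\ln(40n)+200k\big).
$$

The same bound holds for column $v$ with $s_v$ in place of $r_u$. Finally, $2^{r_u}<2R_u$, $2^{s_v}<4S_v$ and $\sum_uR_u=\sum_vS_v=(32/n)\sum_{u,v}w_{uv}$. This proves (6). ∎

**Theorem 4.1** *For $2\le k\le d$ we have $\Gamma_4(d,k)=O((k+\ln d)/d)$.*

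**Proof.** Take the shifts of Lemma 4.2. Give penalty 0 to each pair that is allowed in some cell, and penalty 1 to all other pairs. There are no vertex penalties.

The points $h_{uv}$ show that $z_{LP}=0$. A solution of penalty 0 would use a single row and a single column, and would satisfy (3) in their cell. Hence $z_{IP}\ge1$.

Let $\varepsilon=K/n$. We may assume $\varepsilon<1$. Let $q_{uv}$ be the average of the solutions of cell $(u,v)$, and put

$$
x=\frac1{n^2}\sum_{u,v}\big((1-\varepsilon)h_{uv}+\varepsilon q_{uv}\big).
$$

For every $k$-lifted $F\ge0$, (6) gives

$$
n^2\langle F,x\rangle\ge\big(\varepsilon-(1-\varepsilon)\varepsilon\big)\sum_{u,v}w_{uv}\ge0 .
$$

So $x\in X^k$. Its penalty is at most $4\varepsilon$, and therefore $\Gamma_4(d,k)\le4K/n$. ∎

### 4.2 The 3-cycle

On a triangle we must prevent allowed pairs from three different cells from forming a solution. We arrange the cells as in the construction of Ruzsa and Szemerédi [13]. Replacing the cliques of such a system by triangle-free patterns is an idea used, for other purposes, by Conlon [3] and by Fox and Zhao [6].

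Behrend [1] proved that $\{1,\dots,m\}$ has a subset of size at least $m\exp(-O(\sqrt{\ln m}))$ with no three distinct elements in arithmetic progression. Let $n=\lfloor d/5\rfloor$, and let $P\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ be such a set. Then $p=|P|/n\ge\exp(-O(\sqrt{\ln d}))$.

Each domain is a copy of $\mathbb Z_n\times\mathbb Z_5$. A *block* consists of the five values of one domain that have a given first coordinate. For $u\in\mathbb Z_n$ and $s\in P$, place an independent random cell (4) on the blocks $u$, $u+s$, $u+2s$ of $D_1,D_2,D_3$.

There are $pn^2$ cells. Each block lies in $pn$ of them, and two blocks lie together in at most one. For $s,s',s''\in P$, the congruence $s+s'\equiv2s''\pmod n$ is an equality of integers, and so forces $s=s'=s''$. Hence three blocks that pairwise share a cell all belong to one cell.

Let $\bar h$ be the average of the points $h_t$, and let $q$ be the average of all solutions. For $0<\varepsilon<1$ put $x=(1-\varepsilon)\bar h+\varepsilon q$. Then $y$ is uniform on each domain. Since $h_t(a,b)\le1/10$, on every edge we have

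$$
x(a,b)\le L\,y(a)\,y(b),\qquad\text{where }L=3/p. \tag{9}
$$

For a cost function $F$, let $w(a)$ be the mean of $F$ over the solutions that choose $a$. Let $w_U$ be the mean of $w(a)$ over a block $U$.

**Lemma 4.3** *If $x\notin X^k$, then there is a $k$-lifted $F\ge0$ with $\langle F,x\rangle<0$ and $\langle F,q\rangle=1$, such that*

$$
F_t\ge-L(w_U+w_{U'})
$$

*for every cell $t$ and any two distinct blocks $U,U'$ of $t$.*

**Proof.** Fix the vertex and the partition of a violated $k$-lifted inequality. At the other two vertices, let each value be a class by itself. Among the cost functions that depend only on classes and satisfy $0\le F\le1$, choose one that minimizes $\langle F,x\rangle$. The minimum is negative.

We treat $U\subseteq D_1$ and $U'\subseteq D_2$. The argument does not depend on which vertex carries the partition, so it also covers the other two cases.

Let $\bar F(a,b)$ be the mean of $F(a,b,c)$ over $c\in D_3$. For each class $Q\subseteq D_3$ there are functions $\xi_Q$ and $\zeta_Q$ with

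$$
F(a,b,c)=\bar F(a,b)-\xi_Q(a)-\zeta_Q(b)\qquad(c\in Q). \tag{10}
$$

Fix $Q$, and let $\mathbb E$ refer to the distributions $x(Q,a)/y(Q)$ on $D_1$ and $x(b,Q)/y(Q)$ on $D_2$. Replacing $F$ by $\bar F$ for $c\in Q$ gives another candidate in the minimization. It changes $\langle F,x\rangle$ by $y(Q)(\mathbb E\xi_Q+\mathbb E\zeta_Q)$, so this quantity is nonnegative. After moving a constant between $\xi_Q$ and $\zeta_Q$, both expectations are nonnegative.

Since $F\ge0$, we have $\xi_Q(a)+\zeta_Q(b)\le\bar F(a,b)$. Take the expectation over $b$, and use (9) and $\bar F\ge0$. This gives $\xi_Q(a)\le Lw(a)$. In the same way $\zeta_Q(b)\le Lw(b)$.

Now evaluate (10) at $h_t$, whose marginals are uniform on $U$ and $U'$. We obtain $F_t\ge-L(w_U+w_{U'})$. Finally, scale $F$ so that $\langle F,q\rangle=1$. ∎

**Theorem 4.2** *For $2\le k\le d$ we have $\Gamma_3(d,k)\le(k/d)\exp(O(\sqrt{\ln d}))$.*

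**Proof.** We first show that the shifts can be chosen so that, for an absolute constant $C'$, every $F$ with the properties in Lemma 4.3 satisfies

$$
\langle F,\bar h\rangle\ge-\frac{C'k\ln d}{p^2n}. \tag{11}
$$

The choice will not depend on $\varepsilon$. It is enough to obtain (11) with probability at least $9/10$ for the functions that are $k$-lifted at vertex 3. The same argument applies to the other two vertices.

*Types.* List the classes as $\lambda=1,\dots,k$, with repetitions if there are fewer than $k$. Since $F\ge0$ has mean 1, we have $F\le d^3$. Fix $a_0\in D_1$ and $b_0\in D_2$, and put

$$
g(b,\lambda)=F(a_0,b,\lambda),\qquad g'(\lambda,a)=F(a,b_0,\lambda)-F(a_0,b_0,\lambda).
$$

Then $|g|,|g'|\le d^3$, and $F=f(a,b)+g(b,\lambda)+g'(\lambda,a)$ for some $f$. Define

$$
f^*(a,b)=-\min_\lambda\big(g(b,\lambda)+g'(\lambda,a)\big).
$$

We have $f^*\le f$ and $F^*=f^*+g+g'\ge0$. In particular $F_t\ge\langle F^*,h_t\rangle$.

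Round $g$ and $g'$ down to multiples of $1/d$, and recompute $f^*$ from the rounded values. Each term of $F^*$ changes by at most $2/d$. The *type* of a block of $D_1$ or $D_2$ is the list of its $5k$ rounded values of $g'$ or $g$, respectively. The type of a block of $D_3$ is the list of the classes of its five values.

There are $d^{O(k)}$ possible types. On any edge of a cell $t$, the rounded matrix $\varphi$ is determined by the types of the two blocks. By Lemma 3.1 and (5),

$$
F_t+6/d\ge Z(\varphi,\sigma_t), \tag{12}
$$

where $\sigma_t$ is the shift on that edge.

*Levels.* The *height* $r_U$ of a block is the least integer $r\ge0$ with $2^r\ge w_U$. The numbers $w_U$ sum to $n$ in each domain. Hence $r_U\le d$ and

$$
\sum_U2^{r_U}\le\sum_U(2w_U+1)=9n.
$$

The *level* of a cell is the median of the heights of its three blocks. By Lemma 4.3, a cell of level $j$ satisfies

$$
F_t\ge-2L\cdot2^j. \tag{13}
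$$

*Tests.* We apply Lemma 3.3 with the $3n$ blocks as objects. A state is a triple $(j,r,\text{type})$ with $0\le j\le r\le d$. There are $d^{O(k)}$ states, so all may be given length $O(k\ln d)$.

If the active blocks do not agree on $j$, the test is empty. Otherwise it has $M=2L\cdot2^j$. It contains the cells that have at least two active blocks and at most one active block with $r>j$. For each such cell it uses the first edge whose two blocks are active, with the matrix determined by their types.

Given $F$ and $j$, activate the blocks with $r_U\ge j$, each in the state consisting of $j$, its height and its type. The resulting test contains exactly the cells of level $j$. By (12), (13) and Lemma 3.3,

$$
\sum_t\Big(F_t+\frac6d\Big)\ge-O(Lk\ln d)\sum_{j\ge0}2^j\,|\{U:r_U\ge j\}|\ge-O(Lk\ln d)\cdot18n .
$$

Division by the number $pn^2$ of cells gives (11).

*The instance.* Let $\varepsilon=C'k\ln d/(p^2n)$. We may assume $\varepsilon<1$. If $x\notin X^k$, the function of Lemma 4.3 would satisfy $\langle F,x\rangle\ge-(1-\varepsilon)\varepsilon+\varepsilon\ge0$, a contradiction. So $x\in X^k$.

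Give penalty 1 to each pair that is allowed in no cell, and let all other penalties be 0. Then $z_{LP}=0$. A solution of penalty 0 would lie in one cell and satisfy (4), so $z_{IP}\ge1$. The point $x$ has penalty at most $3\varepsilon$. The theorem now follows from the bound on $p$. ∎

### 4.3 Longer cycles

**Theorem 4.3** *For $\ell\ge3$ and $2\le k\le d$ we have $\Gamma_{\ell+1}(d,k)\le\Gamma_\ell(d,k)$. Consequently $\Gamma_\ell(d,k)=\Theta(k/d)$ if, in addition, $\ell\ge4$ and $k\ge\ln d$. The constants do not depend on $\ell$.*

**Proof.** Take a normalized instance on the $\ell$-cycle and an optimal $x\in X^k$. Split vertex $\ell$ into adjacent vertices $\ell$ and $\ell+1$, each with a copy of $D_\ell$. Keep the vertex penalties at $\ell$ only. On the new edge, give penalty 0 to equal values and penalty $z_{IP}$ to unequal values.

Every point extends, at the same penalty, by placing its mass on equal pairs of the new edge. So $z_{LP}$ and $z_{IP}$ are unchanged. It remains to show that the extension $x'$ of $x$ satisfies $\langle F,x'\rangle\ge0$ for every $k$-lifted $F\ge0$.

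Put $F'(a_1,\dots,a_\ell)=F(a_1,\dots,a_\ell,a_\ell)$. Then $F'\ge0$ and $\langle F,x'\rangle=\langle F',x\rangle$. If $F$ is $k$-lifted at one of the vertices $1,\dots,\ell-1$, then so is $F'$, and we are done.

Otherwise, by symmetry, assume that $F$ is $k$-lifted at $\ell+1$. Absorb the term of the new edge into the term of $F'$ on $\{\ell-1,\ell\}$. This is now the only term that distinguishes values $a_\ell$ within a class. Replace it by its minimum over the class of $a_\ell$. The resulting function $F''$ is nonnegative and $k$-lifted, so $\langle F',x\rangle\ge\langle F'',x\rangle\ge0$.

The second statement follows from Theorems 2.1 and 4.1. ∎

## 5 Concluding Remarks

For the cycle inequalities of [8], Theorem 2.2 and the case $k=2$ of Section 4 nearly determine the worst-case fraction. It lies between $1/d$ and $O((\ln d)/d)$ on cycles of length at least four. On the triangle it lies between $1/d$ and $\exp(O(\sqrt{\ln d}))/d$. This weakness is not caused by computational hardness, since dynamic programming solves the PCSP on a cycle in $O(\ell d^3)$ operations.

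Our instances can be placed in any constraint graph that is not a forest. Choose an induced cycle and give every other vertex a single value. A valid inequality lifted from domains of at most $k$ values then reduces to a valid $k$-lifted inequality on that cycle. So the upper bound for the cycle applies to all these inequalities together, including the clique-cycle inequalities.

A point on the 4-cycle is a no-signalling box with two measurements per party. Its local weight is the largest $\omega$ for which it dominates $\omega$ times a point of $X$ (see [4]). Consider boxes with at most $d$ outcomes per measurement that become local whenever any one measurement is coarse-grained to at most $k$ outcomes. The proof of Theorem 2.1 shows that their local weight is at least $(k-1)/d$. The proof of Theorem 4.1 shows that it can be $O((k+\ln d)/d)$.

Two factors remain undetermined. We do not know whether the term $\ln d$ is needed for $\ell\ge4$ and small $k$, or how much of the factor $\exp(O(\sqrt{\ln d}))$ is needed on the triangle. Also, Theorem 2.1 uses inequalities that are restricted at only one vertex. If they must have at most $k$ classes at every vertex, our upper bounds still hold, but the only lower bound proved here is $1/d$.
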